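# On the Exact Risk of Empirical Quantile Minimization in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning rules that minimize a sample quantile of the loss over $d$ parameters, such as least median of squares and empirical Value-at-Risk minimization. Their criteria are rough and nonconvex, and their limit theory has been confined to fixed dimension. For growing dimension, empirical-process theory gives rates but not the risk itself.

We determine the risk to first order whenever $d\to\infty$ and $d/n\to0$. The excess risk is a deterministic multiple of $(d/n)^{2/3}$, with an explicit constant and no logarithmic factor. The apparent gain in sample is three times the actual loss out of sample, and the usual confidence interval for the optimal quantile is valid exactly when $d^4/n\to0$. The results cover multivariate $t$ returns with any degrees of freedom and a class of non-Gaussian regression designs. The same argument gives the exact learning curve of zero–one risk minimization over half-spaces with Gaussian inputs and noisy labels.

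## 1. Notation

- $Z_1,\dots,Z_n$: independent observations with law $P$ and empirical measure $P_n$
- $\ell(w,Z)$: loss of a weight vector $w$ with $d$ free coordinates
- $A_{w,t}=\{z:\ell(w,z)\le t\}$: sub-level set of the loss
- $F(w,t)=P(A_{w,t})$ and $F_n(w,t)=P_n(A_{w,t})$
- $q(w)=\inf\{t:F(w,t)\ge\alpha\}$: quantile risk at a fixed level $\alpha\in(0,1)$
- $\hat q(w)=\inf\{t:F_n(w,t)\ge\alpha\}$: empirical quantile risk
- $w_0$, $\hat w$: minimizers of $q$ and $\hat q$, with $q_0=q(w_0)$
- $\|\cdot\|$, $\|\cdot\|_\infty$, $\mathbb B$: Euclidean norm, maximum norm, Euclidean unit ball of $\mathbb R^d$
- $\varphi$, $\Phi$: standard normal density and distribution function
- $B$: Lévy's Brownian field, the centered Gaussian field with $B(0)=0$ and $\mathbb E\{B(x)-B(y)\}^2=\|x-y\|$
- $K=3\cdot6^{-1/4}$, so that $(K/4)^{4/3}=3/8$
- $c$, $C$: positive constants that do not depend on $n$ or $d$

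## 2. Introduction

Many learning rules minimize a quantile of the loss in place of its mean. Least median of squares (Rousseeuw, 1984) does so for robustness, and a portfolio manager does so when minimizing historical Value-at-Risk (Gaivoronski and Pflug, 2005). The same objective arises in domain generalization (Eastwood et al., 2022) and in the search for short prediction intervals (Le Bars and Humbert, 2025). In each case we would like to know how much worse $\hat w$ is than $w_0$, and how far the training quantile understates the risk.

For fixed $d$, the answer comes from cube-root asymptotics (Kim and Pollard, 1990; Davies, 1990). The rescaled estimator converges to the maximizer of a Gaussian field with quadratic drift, whose law is explicit only for $d=1$. For growing $d$, localized VC theory gives upper bounds with unspecified constants and, typically, logarithmic factors. The closest results concern the related problem of zero–one risk minimization, where Massart and Nédélec (2006) and Mukherjee, Banerjee and Ritov (2021) obtain rates and minimax bounds. These bounds do not identify the risk at a given distribution.

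Exact high-dimensional risk formulas are available for convex losses (El Karoui et al., 2013; Thrampoulidis, Abbasi and Hassibi, 2018). For the rough nonconvex criteria above, the corresponding question goes back to the statistical mechanics of learning. Györgyi and Tishby (1990), Kabashima and Shinomoto (1992), and Uezu and Kabashima (1996) studied the learning curve of the minimum-error rule with noisy labels by replica calculations and scaling arguments. To our knowledge, the leading term of the risk in growing dimension has not been established for that rule, for least median of squares, or for Value-at-Risk minimization.

## 3. Our Contribution

We find this leading term in all three problems, throughout the range $1\ll d\ll n$.

The main step is a local maximal inequality with its sharp constant. Suppose that the symmetric difference of two sets $A_\theta$ and $A_{\theta'}$ has probability close to $\sigma^2\|\theta-\theta'\|$. We show that the largest empirical fluctuation over a ball of small radius $r$ is
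$$(K+o_P(1))\,\sigma\sqrt{dr/n}.$$
The proof compares the empirical process with Lévy's Brownian field. On a sphere, that field is a mixed spherical spin glass whose ground-state energy can be evaluated in closed form. A decomposition of the sample quantile then converts the maximal inequality into a formula for the risk.

Several ingredients are due to others.

- The ground-state formula is that of Chen and Sen (2017) and Jagannath and Tobasco (2017), who also solve it for smooth mixtures of the type met here. High-dimensional fields with isotropic increments were analyzed as spin glasses by Fyodorov and Sommers (2007) and Klimovsky (2012).
- Lindeberg's method for a smoothed maximum follows Chatterjee (2005b). Restricting Gaussian comparisons to delocalized directions is familiar from universality arguments (Montanari and Saeed, 2022).
- Splitting a sample quantile at estimated weights into a population shift, an empirical fluctuation and a Bahadur (1966) remainder appears in Lakshminarayan (2026), in fixed dimension. Remainder bounds uniform over directions in growing dimension appear in *Bahadur–Kiefer theory for the sliced quantile process* (2026). We prove the version needed here.

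## 4. Preliminaries and Assumptions

All limits are taken along a sequence of problems with $d\to\infty$ and $d/n\to0$. Suprema and estimators are assumed measurable.

### 4.1 Two models

**Model V (Value-at-Risk).** The returns on $d+1$ assets are $R=\mu-S\,\Sigma^{1/2}N$. Here $N$ is standard normal in $\mathbb R^{d+1}$, $\Sigma$ is positive definite, and $S>0$ is an independent scalar with a fixed law. No moments of $S$ are required. The choice $S^2=\nu/\chi^2_\nu$ gives the multivariate $t_\nu$ law, for any $\nu>0$.

The loss is $-w^\top R$, the weights satisfy $\mathbf 1^\top w=1$, and $\alpha>1/2$. We assume that a minimizer $w_0$ of $q$ exists, and choose units so that $w_0^\top\Sigma w_0=1$. We also assume $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\Lambda^2$ for a fixed $\Lambda$. This says that the scale of the optimal portfolio is at most $\Lambda$ times the smallest attainable scale. If the entries of $\mu$ are equal, it holds with $\Lambda=1$.

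Let $T$ and $p$ be the distribution function and density of $SN_1$, and let $z=T^{-1}(\alpha)>0$.

**Model L (least quantile of squares).** We observe $Y=w_0^\top X+\varepsilon$, with $\varepsilon$ independent of $X\in\mathbb R^d$. The loss is $|Y-w^\top X|$, so $\alpha=1/2$ gives least median of squares.

The noise has a fixed even density $p$ that is nonincreasing on $[0,\infty)$ and has a bounded continuous derivative. We assume $p'(q_0)<0$, where $\mathbb P(|\varepsilon|\le q_0)=\alpha$. The design satisfies $\mathbb EXX^\top=I_d$ and, for fixed $\delta_0>0$ and $m>0$,
$$\sup_{\|v\|=1}\mathbb E|v^\top X|^{2+\delta_0}\le C,\qquad \mathbb E|v^\top X|\to m\ \text{ whenever }\|v\|=1,\ \|v\|_\infty\to0. \tag{1}$$

By Rosenthal's inequality and Lyapunov's theorem, (1) holds with $m=\sqrt{2/\pi}$ for independent standardized coordinates with bounded moments of order $2+\delta_0$. It also holds for standardized multivariate $t_\nu$ designs with $\nu>2$. An intercept may be added in either case.

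### 4.2 General assumptions

Choose affine coordinates $\theta\in\mathbb R^d$ for $w$, with $\theta=0$ at $w_0$. Write
$$A_\theta=A_{\theta,q_0},\qquad G_n(\theta)=(P_n-P)(\mathbf 1_{A_\theta}-\mathbf 1_{A_0}).$$
The proofs use only the following properties, with fixed positive constants $c_0\le1/2$, $C_0\ge1$, $\sigma$, $\kappa$ and $f$.

- **(A1)** The class $\{A_{\theta,t}\}$ has VC dimension at most $C_0d$.
- **(A2)** If $\|\theta\|$, $\|\theta'\|$, $|t-q_0|$ and $|t'-q_0|$ are at most $c_0$, then $P(A_{\theta,t}\triangle A_{\theta',t'})\le C_0(\|\theta-\theta'\|+|t-t'|)$.
- **(A3)** Along any sequence with $r\to0$, $\|\theta\|,\|\theta'\|\le r$ and $\|\theta-\theta'\|_\infty=o(r)$,
$$P(A_\theta\triangle A_{\theta'})=\sigma^2\|\theta-\theta'\|+o(r).$$
- **(A4)** The function $F_0=F(0,\cdot)$ does not depend on $n$. It is continuously differentiable near $q_0$, with $F_0'(q_0)=f$. As $(\theta,t)\to(0,q_0)$, uniformly in $n$,
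$$F(\theta,t)=F_0(t)-\kappa\|\theta\|^2+o(\|\theta\|^2)+O(\|\theta\|\,|t-q_0|).$$
- **(A5)** For each $\epsilon>0$ there is $\eta>0$, independent of $n$, such that $F(\theta,q_0+\eta)\le\alpha-\eta$ whenever $\|\theta\|\ge\epsilon$.

We call any family of sets $\{A_\theta\}$ *regular* if it satisfies (A1)–(A3) with the threshold argument omitted.

Appendix A verifies (A1)–(A5) in both models, with these constants:

| | $\sigma^2$ | $\kappa$ | $f$ |
|---|---|---|---|
| Model V | $\pi^{-1}\,\mathbb E e^{-z^2/(2S^2)}$ | $z\,p(z)/2$ | $p(z)$ |
| Model L | $2m\,p(q_0)$ | $-p'(q_0)$ | $2p(q_0)$ |

For $t_\nu$ returns, $\sigma^2=\pi^{-1}(1+z^2/\nu)^{-\nu/2}$.

### 4.3 Empirical-process and Gaussian foundations

We use four known results.

**(F1) Maximal inequalities.** Let $\mathcal H$ consist of functions $\mathbf 1_A-\mathbf 1_{A'}$ with $P(A\triangle A')\le\eta$. If $\mathcal H$ is finite, Bernstein's inequality gives
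$$\mathbb E\sup_{h\in\mathcal H}|(P_n-P)h|\le C\{\sqrt{\eta D/n}+D/n\}$$
with $D=\log(2|\mathcal H|)$. If the sets belong to a class of VC dimension $V\ge1$ and $\eta\le1$, the bound holds with $D=V\log(e/\eta)$. See Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1).

**(F2) Concentration** (Bousquet, 2002; Boucheron, Lugosi and Massart, 2013, Chapters 11–12). Let $U_1,\dots,U_n$ be i.i.d. centered processes with $|U_i(x)|\le b$ and $n\mathbb EU_i(x)^2\le v$. Put $\Xi=\sup_x\sum_iU_i(x)$ and $v'=v+2b\,\mathbb E\Xi$. Then
$$\operatorname{Var}\Xi\le v',\qquad \mathbb P\{\Xi\ge\mathbb E\Xi+\sqrt{2v't}+bt/3\}\le e^{-t}\quad(t>0).$$

**(F3) Gaussian inequalities.** All processes here are centered Gaussian.

(a) If $\Xi_1,\dots,\Xi_J$ are suprema of a process with variance at most $v$, Gaussian concentration gives $\mathbb E\max_j\Xi_j\le\max_j\mathbb E\Xi_j+\sqrt{2v\log J}$.

(b) If the increment variances of two vectors of length $J$ differ by at most $\eta$, their expected maxima differ by at most $\sqrt{\eta\log J}$ (Chatterjee, 2005a).

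(c) If $H$ is indexed by a subset of $\mathbb B$ and $\mathbb E\{H(x)-H(y)\}^2\le\|x-y\|$, Dudley's entropy bound gives, for $0<\epsilon\le1$,
$$\mathbb E\sup\big\{|H(x)-H(y)|:\mathbb E\{H(x)-H(y)\}^2\le\epsilon\big\}\le C\sqrt{d\epsilon\log(e/\epsilon)}.$$

**(F4) Spherical ground-state formula** (Chen and Sen, 2017, Theorem 1; Jagannath and Tobasco, 2017). Fix $h\ge0$ and a nonzero polynomial $\zeta(s)=\sum_{k=2}^Ma_ks^k$ with $a_k\ge0$. Let $H$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\zeta(x^\top y)$. Then
$$\frac1{\sqrt d}\,\mathbb E\max_{\|x\|=1}\{H(x)+h\sqrt d\,x_1\}\ \to\ \inf_\phi\ \frac12\Big\{h^2\phi(0)+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\Big\}.$$
The infimum runs over positive, continuous, nonincreasing, concave functions $\phi$ on $[0,1]$.

## 5. Main Result and Organization of the Paper

We state the result first for the two models. Its general form is Theorem 4. Define
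$$e_n=\frac38\Big(\frac{\sigma^4}{\kappa}\Big)^{1/3}\Big(\frac dn\Big)^{2/3}. \tag{2}$$

**Theorem 1 (Exact risk).** *In Model V or Model L, let $d\to\infty$ and $d/n\to0$. Suppose that $\hat q(\hat w)\le\inf_w\hat q(w)+o_P(e_n)$. Then*
$$q(\hat w)-q(w_0)=(1+o_P(1))\,e_n/f, \tag{3}$$
$$\hat q(\hat w)-\hat q(w_0)=-(3+o_P(1))\,e_n/f, \tag{4}$$
$$F(\hat w,\hat q(\hat w))=\alpha-(4+o_P(1))\,e_n+O_P(n^{-1/2}). \tag{5}$$
*In Model L, moreover, $\|\hat w-w_0\|^2=(1+o_P(1))\,e_n/\kappa$.*

For example, with standard normal noise and independent design coordinates, least median of squares has squared error about $1.86\,(d/n)^{2/3}$. With Gaussian returns and $\alpha=0.95$, the term $4e_n$ in (5) is about $0.65\,(d/n)^{2/3}$.

Section 6 bounds the local empirical process without a logarithmic loss. Section 7 computes the maximum of Lévy's field, and Section 8 transfers that value to the empirical process. Section 9 decomposes the sample quantile. Section 10 combines these results. Section 11 treats classification, and Section 12 discusses the results and their use for inference.

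## 6. Symmetric Differences and a Local Maximal Inequality

Applied directly at radius $\delta$, the VC bound loses a factor $\sqrt{\log(1/\delta)}$. We therefore chain over Euclidean nets and use the VC bound only at the finest scale.

**Lemma 1 (Local oscillation).** *For a regular family, $0<\delta\le c_0$ and $\delta\le\epsilon\le1$,*
$$\mathbb E\sup_{\substack{\|\theta\|,\|\theta'\|\le\delta\\ \|\theta-\theta'\|\le\epsilon\delta}}|G_n(\theta)-G_n(\theta')|\le C\sqrt{\frac{d\delta}n\,\epsilon\log\frac e\epsilon}+C\,\frac dn\log^2\frac e\delta .$$

*Proof.* Put $\epsilon_k=2^{-k}\epsilon$, and let $k_*$ be the first index with $\epsilon_{k_*}\le\delta$. Then $\epsilon_{k_*}>\delta/2$. Let $\pi_k$ map each point of $\delta\mathbb B$ to a nearest point of an $\epsilon_k\delta$-net of that ball, of size at most $(3/\epsilon_k)^d$.

The links at level $0$ are the pairs $(\pi_0\theta,\pi_0\theta')$, and those at level $k\ge1$ are the pairs $(\pi_k\theta,\pi_{k-1}\theta)$. At level $k$ there are at most $(3/\epsilon_k)^{2d}$ links, each of length at most $3\epsilon_k\delta$. By (A2) and the finite case of (F1), the largest increment of $G_n$ over them has expectation at most
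$$C\sqrt{(d\delta/n)\,\epsilon_k\log(3/\epsilon_k)}+C(d/n)\log(3/\epsilon_k).$$
The sum over $k\le k_*$ is within the asserted bound.

The remaining links $(\theta,\pi_{k_*}\theta)$ have length at most $\delta^2$. By the VC case of (F1), they contribute at most $C\sqrt{(d\delta^2/n)\log(e/\delta)}+C(d/n)\log(e/\delta)$. Since $\delta\log(e/\delta)\le\epsilon\log(e/\epsilon)$, the lemma follows. ∎

## 7. The Maximum of Lévy's Brownian Field

**Theorem 2.** *As $d\to\infty$, $\ d^{-1/2}\,\mathbb E\sup_{x\in\mathbb B}B(x)\to K$.*

*Proof.* On the unit sphere, $B$ has covariance $\xi(x^\top y)$, where
$$\xi(s)=1-\sqrt{(1-s)/2}=\sum_{k\ge0}a_ks^k,\qquad a_k>0,\qquad\sum_ka_k=1.$$
Its derivatives are $\xi'(s)=2^{-3/2}(1-s)^{-1/2}$ and $\xi''(s)=2^{-5/2}(1-s)^{-3/2}$. At $u=2/3$ we have $\xi'(u)=u\,\xi''(u)$, and therefore
$$\int_0^u\{\xi''(u)-\xi''(s)\}\,ds=\xi'(0)=a_1. \tag{6}$$
Direct integration gives
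$$u\sqrt{\xi''(u)}+\int_u^1\sqrt{\xi''(s)}\,ds=6^{-1/4}+2\cdot6^{-1/4}=K. \tag{7}$$

**Step 1: truncation.** On the sphere, $B$ has the law of $B_M+B_M'$, where the two fields are independent and have covariances $\sum_{k\le M}a_k(x^\top y)^k$ and $\sum_{k>M}a_k(x^\top y)^k$. The increment variances of $B_M'$ are at most $\min\{\|x-y\|,\,4\sum_{k>M}a_k\}$. By (F3c), $d^{-1/2}\mathbb E\sup|B_M'|\to0$ as $M\to\infty$, uniformly in $d$.

The constant term of $B_M$ does not affect the expected maximum. Its linear term is $\sqrt{a_1}\,N^\top x$ with $N$ standard normal. The remaining terms are independent of $N$ and rotation invariant in law, and $\|N\|/\sqrt d\to1$ in $L_1$. Hence (F4) applies with $h^2=a_1$ and $\zeta(s)=\sum_{k=2}^Ma_ks^k$:
$$d^{-1/2}\,\mathbb E\max B_M\to K_M:=\inf_\phi\ \frac12\Big\{a_1\phi(0)+\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)\Big\}.$$

**Step 2: upper bound.** Let $\phi_*(s)=\xi''(\max\{s,u\})^{-1/2}$. This is the minimum of a constant and $2^{5/4}(1-s)^{3/4}$, so it is concave and nonincreasing. Insert $\phi_*+\epsilon$, let $\epsilon\downarrow0$, and then use $\zeta''\le\xi''$. By (7),
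$$K_M\le\frac12\Big\{\frac{\xi'(u)}{\sqrt{\xi''(u)}}+u\sqrt{\xi''(u)}\Big\}+\int_u^1\sqrt{\xi''}=K.$$

**Step 3: lower bound.** For $0\le s\le u$, comparison of coefficients gives $0\le\zeta''(u)-\zeta''(s)\le\xi''(u)-\xi''(s)$. Every admissible $\phi$ is nonincreasing, so (6) yields
$$\int_0^u\{\zeta''(u)-\zeta''(s)\}\phi(s)\,ds\le a_1\phi(0).$$
Using this and the arithmetic–geometric mean inequality,
$$K_M\ge\inf_\phi\frac12\int_0^1\Big\{\zeta''(\max\{s,u\})\,\phi(s)+\frac1{\phi(s)}\Big\}ds\ge\int_0^1\sqrt{\zeta''(\max\{s,u\})}\,ds .$$
By monotone convergence and (7), the right side tends to $K$ as $M\to\infty$. This proves the limit on the unit sphere.

**Step 4: the ball.** By scaling, the expected maximum on the sphere of radius $\rho$ is $\sqrt\rho$ times that on the unit sphere. Apply (F3a) to the spheres of radii $0,1/k,\dots,1$, and (F3c) with $\epsilon=1/k$. The expected supremum over $\mathbb B$ exceeds that over the unit sphere by at most
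$$\sqrt{2\log(k+1)}+C\sqrt{(d/k)\log(ek)}.$$
Divide by $\sqrt d$, let $d\to\infty$, and then let $k\to\infty$. ∎

## 8. Gaussian Comparison and the Sharp Local Modulus

We need to compare maxima over exponentially many indices. The next lemma permits this because its error involves the third moment of only one coordinate at a time.

**Lemma 2 (Comparison of expected maxima).** *Let $U_1,\dots,U_n$ be i.i.d. centered vectors indexed by a finite set $\mathcal T$, with $|U_i(x)|\le b$ and $n\mathbb EU_i(x)^2\le v$. Let $V$ be centered Gaussian with the covariance of $\sum_iU_i$. For $0<\lambda\le1/b$,*
$$\Big|\mathbb E\max_x\sum_iU_i(x)-\mathbb E\max_xV(x)\Big|\le\frac{\log|\mathcal T|}\lambda+C\lambda^2bv.$$

*Proof.* Put $\Psi(y)=\lambda^{-1}\log\sum_xe^{\lambda y_x}$, so that $0\le\Psi(y)-\max_xy_x\le\lambda^{-1}\log|\mathcal T|$. Let $\langle\cdot\rangle_y$ denote the average over $\mathcal T$ with weights proportional to $e^{\lambda y_x}$.

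The third derivative of $s\mapsto\Psi(y+sh)$ is $\lambda^2$ times the third central moment of $h$ under $\langle\cdot\rangle_{y+sh}$. For $0\le s\le1$ its absolute value is at most
$$8\lambda^2\frac{\langle|h|^3e^{\lambda|h|}\rangle_y}{\langle e^{-\lambda|h|}\rangle_y}\le8\lambda^2\langle|h|^3e^{\lambda|h|}\rangle_y\,\langle e^{\lambda|h|}\rangle_y\le8\lambda^2\langle|h|^3e^{2\lambda|h|}\rangle_y .$$
These two steps use Jensen's inequality and Chebyshev's association inequality.

Write $V=\sum_iV_i$ with independent Gaussian $V_i$ having the covariance of $U_i$, and replace the $U_i$ by the $V_i$ one at a time. At each replacement, expand $\Psi$ around the sum $y$ of the other terms, which is independent of $U_i$ and $V_i$. The expectations of the terms of order at most two agree. Each remainder has expectation at most $C\lambda^2\max_x\mathbb E|h_x|^3e^{2\lambda|h_x|}$, with $h=U_i$ or $h=V_i$.

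For $h=U_i$, the last expectation is at most $e^2bv/n$. For $h=V_i$, the standard deviation $s$ of a coordinate satisfies $s\le b$ and $s^2\le v/n$, so the expectation is at most $Cs^3\le Cbv/n$. Summing over $i$ completes the proof. ∎

**Theorem 3 (Sharp local modulus).** *Let $\{A_\theta\}$ be regular. If $d\to\infty$, $r\to0$ and $d\log^4(1/r)=o(nr)$, then*
$$\sqrt{\frac n{dr}}\ \sup_{\|\theta\|\le r}G_n(\theta)\ \xrightarrow{\ p\ }\ K\sigma .$$

*Proof.* Put $W(x)=\sqrt{n/r}\,G_n(rx)$ for $x\in\mathbb B$. Then $W=\sum_iU_i$ for i.i.d. centered processes with
$$|U_i(x)|\le b:=2(nr)^{-1/2},\qquad n\mathbb EU_i(x)^2\le C_0,\qquad db^2\to0.$$
Lemma 1 with $\epsilon=1$ gives $\mathbb E\sup|W|\le C\sqrt d$. By (F2), $\sup W$ has bounded variance. In view of Theorem 2, it suffices to prove
$$\mathbb E\sup_{\mathbb B}W=\sigma\,\mathbb E\sup_{\mathbb B}B+o(\sqrt d). \tag{8}$$

**Step 1: a net.** Fix $\epsilon\in(0,1)$ and an $\epsilon$-net $\mathcal N$ of $\mathbb B$ with $\log|\mathcal N|\le d\log(3/\epsilon)$. By Lemma 1 and (F3c), replacing $\mathbb B$ by $\mathcal N$ changes either expectation in (8) by at most $C\sqrt{d\epsilon\log(e/\epsilon)}+o(\sqrt d)$.

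**Step 2: cells with delocalized differences.** Round each coordinate of $x\in\mathcal N$ toward zero to a multiple of $d^{-1/4}$. Group points with the same rounding into cells $\mathcal T_1,\dots,\mathcal T_J$. Two points in one cell satisfy $\|x-y\|_\infty\le2d^{-1/4}$.

A rounded vector has at most $\sqrt d$ nonzero entries, each with at most $2d^{1/4}$ possible values. Hence $\log J\le\sqrt d\log(1+2d^{5/4})=o(d)$.

By (F2) and a union bound over the cells,
$$0\le\mathbb E\max_{\mathcal N}W-\max_j\mathbb E\max_{\mathcal T_j}W\le C\{\sqrt{\log(2J)}+b\log(2J)\}=o(\sqrt d).$$
By (F3a), the corresponding difference for $B$ is also $o(\sqrt d)$.

**Step 3: comparison within a cell.** Let $V$ be centered Gaussian with the covariance of $W$. Apply Lemma 2 with $\lambda=(d/b)^{1/3}$, which is allowed because $\lambda b=(db^2)^{1/3}\to0$. Uniformly in $j$,
$$\big|\mathbb E\max_{\mathcal T_j}W-\mathbb E\max_{\mathcal T_j}V\big|\le C\log(3/\epsilon)\,\sqrt d\,(db^2)^{1/6}=o(\sqrt d).$$
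By (A2) and (A3), uniformly over pairs in a common cell,
$$\mathbb E\{V(x)-V(y)\}^2=\frac{P(A_{rx}\triangle A_{ry})-\{P(A_{rx})-P(A_{ry})\}^2}r=\sigma^2\|x-y\|+o(1).$$
Thus (F3b) gives $\mathbb E\max_{\mathcal T_j}V=\sigma\,\mathbb E\max_{\mathcal T_j}B+o(\sqrt d)$, uniformly in $j$.

Combining the three steps and letting $\epsilon\downarrow0$ proves (8). ∎

## 9. Decomposition of the Empirical Quantile

Theorem 3 concerns a fixed threshold, whereas $\hat q(\theta)$ moves with $\theta$. We now show that this movement has a negligible effect on the empirical fluctuation. In this section $r=(d/n)^{1/3}$.

**Lemma 3 (Decomposition).** *Assume (A1)–(A5), and let $\hat q(\hat\theta)\le\inf_\theta\hat q(\theta)+o_P(r^2)$. With probability tending to one,*
$$\|\hat\theta\|\le r^{2/3}\qquad\text{and}\qquad\sup_{\|\theta\|\le r^{2/3}}|\hat q(\theta)-q_0|\le C_1r^{4/3} \tag{9}$$
*for a constant $C_1$. Uniformly over $\|\theta\|\le r^{2/3}$,*
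$$F_0(\hat q(\theta))-F_0(\hat q(0))=\underbrace{\kappa\|\theta\|^2}_{\text{population shift}}-\underbrace{G_n(\theta)}_{\text{fluctuation}}+\underbrace{o_P(\|\theta\|^2+r^2)}_{\text{remainder}}. \tag{10}$$
*Moreover, $q(\theta)-q_0=(\kappa/f+o(1))\|\theta\|^2$ as $\theta\to0$, uniformly in $n$.*

*Proof.* Let $\Delta=\sup_{\theta,t}|F_n(\theta,t)-F(\theta,t)|$. By (F1) with $\eta=1$, $\Delta=O_P(r^{3/2})$. By (A4), there is $c_2>0$ such that, for $\|\theta\|,|\tau|\le c_2$,
$$\big|F_n(\theta,q_0+\tau)-\alpha-f\tau+\kappa\|\theta\|^2\big|\le\tfrac f2|\tau|+\tfrac\kappa2\|\theta\|^2+\Delta. \tag{11}$$

Fix a sufficiently small $c_1>0$. With probability tending to one, the following holds for every $\|\theta\|\le c_1$. Inequality (11) gives $F_n(\theta,q_0+\tau)<\alpha$ at $\tau=-c_2$. It gives $F_n(\theta,q_0+\tau)\ge\alpha$ at $\tau=(3\kappa\|\theta\|^2+2\Delta)/f\le c_2$. We may therefore also apply (11) at $\tau=\hat q(\theta)-q_0$, where $F_n\ge\alpha$. This yields
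$$\frac\kappa{3f}\|\theta\|^2-\frac{2\Delta}f\ \le\ \hat q(\theta)-q_0\ \le\ \frac{3\kappa}f\|\theta\|^2+\frac{2\Delta}f. \tag{12}$$

By (A5), there is a fixed $\eta>0$ such that $\inf_{\|\theta\|\ge c_1}\hat q(\theta)\ge q_0+\eta$ with probability tending to one. Since $\hat q(\hat\theta)\le\hat q(0)+o_P(r^2)$, it follows from (12) that $\|\hat\theta\|^2=O_P(r^{3/2})$. Together with (12), this proves (9).

Next, (A2) and the VC case of (F1) give
$$\sup_{\substack{\|\theta\|\le c_0\\|t-q_0|\le2C_1r^{4/3}}}\big|(P_n-P)(\mathbf 1_{A_{\theta,t}}-\mathbf 1_{A_\theta})\big|=O_P\big(r^{13/6}\sqrt{\log(1/r)}\big)=o_P(r^2).$$
For these $t$, the cross term in (A4) is $O(\|\theta\|r^{4/3})=o(\|\theta\|^2+r^2)$. Hence, uniformly over these $t$ and over $\|\theta\|\le r^{2/3}$,
$$F_n(\theta,t)=F_0(t)-\kappa\|\theta\|^2+(P_n-P)(A_\theta)+o_P(\|\theta\|^2+r^2).$$
The left side is at least $\alpha$ at $t=\hat q(\theta)$, and is below $\alpha$ for smaller $t$. Since $F_0$ is continuous near $q_0$,
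$$F_0(\hat q(\theta))=\alpha+\kappa\|\theta\|^2-(P_n-P)(A_\theta)+o_P(\|\theta\|^2+r^2).$$
Subtracting the same identity at $\theta=0$ gives (10).

Finally, the derivation of (12) with $F$ in place of $F_n$ shows that $q(\theta)-q_0=O(\|\theta\|^2)$. By (A2), $F(\theta,\cdot)$ is continuous near $q_0$, so $F(\theta,q(\theta))=\alpha$ for small $\theta$. Substitution in (A4) proves the last assertion. ∎

## 10. Main Risk Theorem

It remains to balance the population shift against the fluctuation. We allow a general exponent, for use in Section 11.

**Lemma 4 (Location and value of the minimum).** *Let $\{A_\theta\}$ be regular, let $\beta>1$ and $\kappa>0$, and put $r=(d/n)^{1/(2\beta-1)}$. Let $\bar r\to0$ with $\bar r/r\to\infty$. Suppose that, uniformly over $\|\theta\|\le\bar r$,*
$$Q_n(\theta)=\kappa\|\theta\|^\beta-G_n(\theta)+o_P(\|\theta\|^\beta+r^\beta).$$
*Suppose that $\hat\theta$ lies in this ball with probability tending to one, and minimizes $Q_n$ over it up to $o_P(r^\beta)$. Then*
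$$\frac{\|\hat\theta\|}r\xrightarrow{p}\rho_*:=\Big(\frac{K\sigma}{2\beta\kappa}\Big)^{2/(2\beta-1)},\qquad\frac{Q_n(\hat\theta)}{r^\beta}\xrightarrow{p}-(2\beta-1)\kappa\rho_*^\beta .$$

*Proof.* Put $M_n(\rho)=r^{-\beta}\sup_{\|\theta\|\le\rho r}G_n(\theta)$. Note that $\sqrt{dr/n}=r^\beta$ and $d/(nr)=r^{2\beta-2}$. Lemma 1 gives $\mathbb EM_n(\rho)\le C\sqrt\rho$ for $1\le\rho\le c_0/r$.

Comparing $Q_n(\hat\theta)$ with $Q_n(0)$ shows that, with probability tending to one,
$$G_n(\hat\theta)\ge\tfrac\kappa2\|\hat\theta\|^\beta-\tfrac\kappa4r^\beta.$$
On this event, $2^{j-1}r<\|\hat\theta\|\le2^jr$ with $j\ge1$ forces $M_n(2^j)\ge c2^{j\beta}$. Only shells with $2^{j-1}r\le\bar r$ need be considered. By Markov's inequality,
$$\mathbb P(\|\hat\theta\|>2^kr)\le C\sum_{j>k}2^{-j(\beta-1/2)}+o(1).$$
Thus $\|\hat\theta\|/r=O_P(1)$.

Theorem 3, applied at radius $\rho r$, gives $M_n(\rho)\to K\sigma\sqrt\rho$ in probability for each $\rho>0$. Since $M_n$ is nondecreasing and the limit is continuous, the convergence is uniform on bounded intervals. With $\psi(\rho)=K\sigma\sqrt\rho-\kappa\rho^\beta$, we obtain
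$$-\psi(\|\hat\theta\|/r)-o_P(1)\ \le\ r^{-\beta}Q_n(\hat\theta)\ \le\ -\psi(\rho_*)+o_P(1).$$
The left inequality uses $G_n(\hat\theta)\le r^\beta M_n(\|\hat\theta\|/r)$. The right inequality compares $\hat\theta$ with a near-maximizer of $G_n$ over $\|\theta\|\le\rho_*r$.

The function $\psi$ is strictly concave. Its maximizer is $\rho_*$, where $K\sigma\sqrt{\rho_*}=2\beta\kappa\rho_*^\beta$. Both limits follow. ∎

**Theorem 4 (Main risk theorem).** *Assume (A1)–(A5), $d\to\infty$ and $d/n\to0$. If $\hat\theta$ minimizes $\hat q$ up to $o_P(e_n)$, then $\kappa\|\hat\theta\|^2=(1+o_P(1))e_n$, and (3)–(5) hold.*

*Proof.* Let $Q_n(\theta)=F_0(\hat q(\theta))-F_0(\hat q(0))$. The function $F_0$ is increasing and Lipschitz near $q_0$. By Lemma 3, the hypotheses of Lemma 4 therefore hold with $\beta=2$ and $\bar r=r^{2/3}$. Here
$$\rho_*^2=(K/4)^{4/3}(\sigma/\kappa)^{4/3}=\tfrac38(\sigma/\kappa)^{4/3},$$
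so $\kappa\rho_*^2r^2=e_n$. Hence
$$\kappa\|\hat\theta\|^2=(1+o_P(1))e_n,\qquad Q_n(\hat\theta)=-(3+o_P(1))e_n.$$
The first relation and the last assertion of Lemma 3 give (3). The second relation and the mean value theorem give (4). By (A4) and (9),
$$F(\hat\theta,\hat q(\hat\theta))=F_0(\hat q(\hat\theta))-\kappa\|\hat\theta\|^2+o_P(e_n)=F_0(\hat q(0))-(4+o_P(1))e_n.$$
Finally, $\hat q(0)$ is an ordinary sample quantile from $F_0$, so $F_0(\hat q(0))=\alpha+O_P(n^{-1/2})$. This proves (5). ∎

Theorem 1 follows from Theorem 4 and Appendix A.

## 11. Half-Space Classification with Noisy Labels

Let $X$ be standard normal in $\mathbb R^{d+1}$. Let $Y\in\{-1,1\}$ satisfy $\mathbb E[Y\mid X]=g(w_0^\top X)$ with $\|w_0\|=1$. We assume that $g$ is fixed, that $ug(u)>0$ for $u\ne0$, and that $|g(u)|/|u|^\gamma\to c_g$ as $u\to0$, for some $\gamma,c_g\in(0,\infty)$. Logistic and probit noise have $\gamma=1$.

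Let $L(w)=\mathbb P(Yw^\top X\le0)$, and let $L_n$ be its empirical version. With $N_1$ standard normal, define
$$\beta=1+\gamma,\qquad\kappa=\frac{c_g\,\mathbb E|N_1|^\beta}{\beta\sqrt{2\pi}},\qquad\tilde e_n=\kappa\Big(\frac{K^2}{4\pi\beta^2\kappa^2}\cdot\frac dn\Big)^{\beta/(2\beta-1)}.$$

**Theorem 5 (Learning curve of the minimum-error rule).** *Let $d\to\infty$ and $d/n\to0$. If $\hat w$ minimizes $L_n$ over unit vectors up to $o_P(\tilde e_n)$, then*
$$L(\hat w)-L(w_0)=(1+o_P(1))\,\tilde e_n,\qquad L_n(w_0)-L_n(\hat w)=(1+2\gamma+o_P(1))\,\tilde e_n.$$
*For $\gamma=1$, $\ \tilde e_n=\frac38\sqrt{2/\pi}\;g'(0)^{-1/3}(d/n)^{2/3}$.*

*Proof.* The excess risk $L(w)-L(w_0)$ is the expectation of $|g(w_0^\top X)|$ over the region where $w$ and $w_0$ disagree. It is a strictly increasing function of their angle, and this function does not depend on $d$. By (F1), $\sup|L_n-L|=o_P(1)$, so the angle between $\hat w$ and $w_0$ tends to zero in probability.

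We may thus write $\hat w$ as a positive multiple of $w_0+\hat\theta$, with $\hat\theta\perp w_0$. If $\bar r\to0$ slowly enough, then $\|\hat\theta\|\le\bar r$ with probability tending to one.

For $\theta\perp w_0$, let $A_\theta=\{(x,y):y(w_0+\theta)^\top x>0\}$. These sets form a class of VC dimension at most $d+1$. Conditioning on the component of $X$ orthogonal to $w_0$ gives
$$P(A_\theta\triangle A_{\theta'})=\mathbb E|\Phi(\theta^\top X)-\Phi(\theta'^\top X)|.$$
This is at most $\|\theta-\theta'\|/\pi$, and equals it up to $O(\|\theta\|^2+\|\theta'\|^2)$. Hence the family is regular with $\sigma^2=1/\pi$.

Since $|g(u)|\le C|u|^\gamma$, dominated convergence gives
$$L(w_0+\theta)-L(w_0)=\mathbb E\,\Big|\int_0^{\|\theta\|N_1}|g(u)|\varphi(u)\,du\Big|=(\kappa+o(1))\|\theta\|^\beta.$$
Apply Lemma 4 to $Q_n(\theta)=L_n(w_0+\theta)-L_n(w_0)$, and note that $\kappa(\rho_*r)^\beta=\tilde e_n$. ∎

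## 12. Discussion

### 12.1 The ratio of training gain to excess risk

For smooth losses, the gain in sample and the loss out of sample agree to first order. This equality underlies Akaike's criterion and the slope heuristic, whose extension to zero–one classification is among the open questions discussed by Arlot (2019). Boucheron and Massart (2011) proved concentration of the gain in sample for bounded losses.

Theorem 5 determines the ratio of the two quantities for Gaussian half-spaces. It equals $1+2\gamma$, so the equality fails and the correct ratio depends on the noise exponent.

For quantile minimization the ratio is three. In one dimension, the expected maximum of $B(x)-x^2$ is known to be three times the second moment of its maximizer, which is about $0.26$ (see Janson, 2013). In high dimension the ratio holds in probability, and $3/8$ takes the place of $0.26$.

### 12.2 Consequences for inference

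Pinball-loss quantile regression under-covers by an amount of order $d/n$ (Bai et al., 2021; see also Gibbs, Cherian and Candès, 2025). By (5), direct minimization of the quantile loses the larger amount $4e_n$. This bias already affects inference at small dimensions, but its size can be estimated from the data.

**Corollary.** *Adopt the assumptions of Theorem 4.*

*(i) If $d^4/n\to\lambda\in[0,\infty)$, then*
$$\sqrt n\,\{\hat q(\hat w)-q_0\}\ \Rightarrow\ \mathcal N\Big(-\frac9{8f}\Big(\frac{\sigma^4}\kappa\Big)^{1/3}\lambda^{1/6},\ \frac{\alpha(1-\alpha)}{f^2}\Big).$$
*If $d^4/n\to\infty$, the left side tends to $-\infty$ in probability. The usual normal interval for $q_0$ centered at $\hat q(\hat w)$ therefore attains its nominal coverage asymptotically if and only if $d^4/n\to0$.*

*(ii) Suppose also that $F_0$ has a bounded second derivative near $q_0$, as it does in both models, and that $n$ is even. Let $\hat t$, $\hat t_1$ and $\hat t_2$ be the infima of the empirical quantile risk on the full sample and on its two halves. Then*
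$$\frac{\hat t-(\hat t_1+\hat t_2)/2}{3(2^{2/3}-1)}=(1+o_P(1))\{q(\hat w)-q_0\}.$$

*Proof.* For (i), combine (4) with the central limit theorem for $\hat q(w_0)$ and the identity $\sqrt n(d/n)^{2/3}=(d^4/n)^{1/6}$. The last assertion follows by passing to subsequences.

For (ii), apply (4) to the three samples. Halving the sample multiplies $e_n$ by $2^{2/3}$. By Bahadur (1966), $\hat q(w_0)=q_0+\{\alpha-F_n(w_0,q_0)\}/f+O_P(n^{-3/4}\log n)$. Thus $\hat q(w_0)$ differs from the average of its two half-sample versions by $o_P(e_n)$. The numerator is therefore $\{3(2^{2/3}-1)+o_P(1)\}e_n/f$, and (3) finishes the proof. ∎

### 12.3 Scope

The theorems hold along every sequence with $1\ll d\ll n$. They therefore also cover the iterated limit used in statistical mechanics, in which $n/d$ is first held fixed and then sent to infinity. They do not give the risk at a fixed positive value of $d/n$.

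Assumptions (A3) and (A4) require the noise and the curvature to be governed by the same Euclidean norm. The constant for two unrelated norms is not determined here.

## Appendix A. Verification of the Assumptions

In both models the sets $A_{\theta,t}$ are half-spaces, or intersections of two half-spaces, in $\mathbb R^{d+1}$. This gives (A1).

### A.1 Model V

Put $v=\Sigma^{1/2}w$, $v_0=\Sigma^{1/2}w_0$ and $a=\Sigma^{-1/2}\mathbf 1$. Then $\|v_0\|=1$, $\|a\|\le\Lambda$, and the budget constraint reads $a^\top v=1$. Since $q(w)=-\mu^\top w+z\|v\|$, optimality of $w_0$ gives $\mu^\top(w-w_0)=z\,v_0^\top(v-v_0)$ for all feasible $w$. Hence
$$-w^\top R-q(w_0)=v^\top(SN-zv_0).$$
We use this shifted loss, so that $q_0=0$ and $F_0(t)=T(z+t)$. The shift does not affect (3)–(5).

Let $\theta$ be the component of $v$ orthogonal to $v_0$. Then $v=\lambda v_0+\theta$ with $\lambda=1-a^\top\theta$, and
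$$F(\theta,t)=T\Big(\frac{\lambda z+t}{\sqrt{\lambda^2+\|\theta\|^2}}\Big). \tag{13}$$
The function $T$ is strictly increasing. Its density $p(u)=\mathbb E[\varphi(u/S)/S]$ is positive and continuously differentiable on $(0,\infty)$, because the integrand and its derivative are bounded by $C/u$ and $C/u^2$.

**(A4).** The argument of $T$ in (13) equals $z+t-\frac z2\|\theta\|^2+o(\|\theta\|^2)+O(\|\theta\||t|)$. The mean value theorem gives (A4) with $f=p(z)$ and $\kappa=zp(z)/2$.

**(A5).** We have $1/\Lambda\le\|v\|\le1+(\Lambda+1)\|\theta\|$. If $\|\theta\|\ge\epsilon$, then $\|\theta\|/\|v\|$ is bounded away from zero. Hence $\lambda/\|v\|\le1-c_\epsilon$ for some $c_\epsilon>0$. By (13), $F(\theta,\eta)\le T((1-c_\epsilon)z+\Lambda\eta)$, which is at most $\alpha-\eta$ for small $\eta>0$.

**(A2).** Near $(0,0)$, put $\tilde\theta=\theta/\lambda$ and $\tilde z=z+t/\lambda$. These are Lipschitz functions of $(\theta,t)$, and
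$$A_{\theta,t}=\{v_0^\top N\le\tilde z/S-\tilde\theta^\top N\}.$$
Changing $\tilde z$ alone produces nested sets. Their probabilities $T(\tilde z/(1+\|\tilde\theta\|^2)^{1/2})$ are Lipschitz in $\tilde z$ near $z$. Changing $\tilde\theta$ alone produces a symmetric difference of probability
$$\mathbb E\big|\Phi(\tilde z/S-\tilde\theta^\top N)-\Phi(\tilde z/S-\tilde\theta'^\top N)\big|\le\|\tilde\theta-\tilde\theta'\|. \tag{14}$$

**(A3).** Let $t=0$ and $\|\theta\|,\|\theta'\|\le r$. Then $\tilde z=z$ and $\tilde\theta-\tilde\theta'=\theta-\theta'+O(r^2)$. Since $\varphi'$ is bounded, the left side of (14) equals
$$\sqrt{2/\pi}\;\mathbb E\varphi(z/S)\,\|\theta-\theta'\|+O(r^2).$$
This gives the stated value of $\sigma^2$.

### A.2 Model L

Put $\theta=w-w_0$ and $g_t(s)=\mathbb P(|\varepsilon-s|\le t)$. Then $F(\theta,t)=\mathbb Eg_t(\theta^\top X)$, and $f=2p(q_0)>0$.

**(A2).** Given $X$, the event $A_{\theta,t}$ says that $\varepsilon$ lies in the interval with endpoints $\theta^\top X\pm t$. Hence
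$$P(A_{\theta,t}\triangle A_{\theta',t'})\le2p(0)\{\mathbb E|(\theta-\theta')^\top X|+|t-t'|\}\le2p(0)\{\|\theta-\theta'\|+|t-t'|\}.$$

**(A3).** Put $s=\theta^\top X$ and $s'=\theta'^\top X$. The conditional probability of $A_\theta\triangle A_{\theta'}$ is at most $2p(0)|s-s'|$. It equals $(2p(q_0)+o(1))|s-s'|$ as $s,s'\to0$. Both $s$ and $s'$ tend to zero in probability, and $|s-s'|/r$ is bounded in $L_2$. Therefore
$$P(A_\theta\triangle A_{\theta'})=2p(q_0)\,\mathbb E|s-s'|+o(r).$$
Along a subsequence on which $\|\theta-\theta'\|/r$ stays bounded away from zero, (1) gives $\mathbb E|s-s'|=m\|\theta-\theta'\|+o(r)$. Along a subsequence on which that ratio tends to zero, both sides are $o(r)$. This proves (A3) with $\sigma^2=2mp(q_0)$.

**(A4).** We have $g_t'(0)=0$. The second derivative $g_t''(s)=p'(s+t)-p'(s-t)$ is bounded, and tends to $2p'(q_0)$ as $(s,t)\to(0,q_0)$. By (1), the variables $(v^\top X)^2$ with $\|v\|=1$ are uniformly integrable. Taylor's formula then gives $F(\theta,t)-F_0(t)=(p'(q_0)+o(1))\|\theta\|^2$.

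**(A5).** The function $g_{q_0}$ is even and nonincreasing on $[0,\infty)$. It is below $\alpha$ away from zero, because $g_{q_0}''(0)<0$. By (1) and Hölder's inequality, $\mathbb P(|v^\top X|>1/2)\ge c$ for all unit vectors $v$. Thus, for $\|\theta\|\ge\epsilon$,
$$F(\theta,q_0+\eta)\le\alpha-c\{\alpha-g_{q_0}(\epsilon/2)\}+2p(0)\eta,$$
which is at most $\alpha-\eta$ for small $\eta>0$. ∎

## References

- Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* 160.
- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
- *Bahadur–Kiefer theory for the sliced quantile process* (2026). arXiv:2612.23403.
- Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
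- Boucheron, S. and Massart, P. (2011). A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields* 150.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Chatterjee, S. (2005a). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- Chatterjee, S. (2005b). A simple invariance theorem. arXiv:math/0508213.
- Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- Davies, L. (1990). The asymptotics of S-estimators in the linear regression model. *Ann. Statist.* 18.
- Eastwood, C. et al. (2022). Probable domain generalization via quantile risk minimization. *NeurIPS*.
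- El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- Fyodorov, Y. and Sommers, H.-J. (2007). Classical particle in a box with random potential. *Nuclear Phys. B* 764.
- Gaivoronski, A. and Pflug, G. (2005). Value-at-risk in portfolio optimization: properties and computational approach. *J. Risk* 7.
- Gibbs, I., Cherian, J. and Candès, E. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
- Györgyi, G. and Tishby, N. (1990). Statistical theory of learning a rule. In *Neural Networks and Spin Glasses*. World Scientific.
- Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352.
- Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.* 18.
- Kabashima, Y. and Shinomoto, S. (1992). Learning curves for error minimum and maximum likelihood algorithms. *Neural Comput.* 4.
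- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Klimovsky, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. *Electron. Commun. Probab.* 17.
- Lakshminarayan, C. (2026). On stability and decomposition of sample quantiles under heavy-tailed distributions. arXiv preprint.
- Le Bars, B. and Humbert, P. (2025). On volume minimization in conformal regression. *ICML*.
- Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.* 34.
- Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.
- Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.
- Rousseeuw, P. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79.
- Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.
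- Uezu, T. and Kabashima, Y. (1996). *J. Phys. A* 29.
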